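# A Short Proof of the Uniform Common Randomness Capacity Formula for Finite Memoryless Sources and Arbitrary Channels

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ezzine, Wiese, Deppe and Boche determined the uniform common randomness capacity of a finite i.i.d. pair of sources with one-way communication over an arbitrary single-user channel. We give a short, self-contained proof of their formula. The converse rests on one observation: once the receiver's source sequence is fixed, the values that the receiver can reliably be made to output form a transmission code. This replaces the variance estimate, the change of measure and the Verdú–Han formula of the original proof. Achievability follows from a greedy partition of the source sequences, which also covers channels of capacity zero.

## I. Introduction

Common randomness (CR) is a random variable on which two terminals agree with high probability. Ahlswede and Csiszár [1] studied how much of it can be generated, motivated by its role in identification via channels [2]. In their two-source model, the terminals observe correlated i.i.d. sequences and one of them may transmit to the other. They found the CR capacity for rate-limited noiseless channels and for discrete memoryless channels, and showed that nearly uniform variables attain it.

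Ezzine, Wiese, Deppe and Boche [3] extended the formula for the uniform common randomness (UCR) capacity to arbitrary channels. They later bounded the capacity at a fixed error probability [4], and both results appear in the journal article [5]. The converse in [3] derives a variance bound and two concentration lemmas from uniformity. It then changes the probability measure and applies the Verdú–Han formula [6] and the Csiszár sum identity [7, Lemma 17.12]. The direct part quotes from [1] both the random coding estimate and the case of capacity zero. The proof in [4] follows the same route. (We compare with the arXiv versions of [3] and [4], and have not consulted the full text of [5].)

We prove the theorem of [3] from the definition of transmission capacity alone. As there, the source is finite and memoryless, and nothing is assumed about the channel. Both halves of the proof use a list of candidates for the sender's variable, which the receiver computes from its source sequence. In the converse, the list is a transmission code, so it cannot be long. In the direct part, we construct a list that is short on average and use the channel to select an entry. Beyond basic properties of entropy, we need only Markov's inequality, the weak law of large numbers, and the compactness of the convex hull of a compact subset of $\mathbb R^d$.

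The main contribution is the proof of Claim 1 below. Its closest relatives known to us are the operational converse for source–channel separation of Agarwal, Sahai and Mitter [8], which also turns a given scheme into a channel code, and the list version of CR generation used for converses by Ghazi and Jayram [9].

The other devices are classical, and we prove each in the form needed. The reduction of the converse to a conditional entropy bound is from [1]. Fano's inequality for lists goes back to [10], our auxiliary variable to [11], [12], and the convex hull argument to [13]. The direct part combines Feinstein's greedy selection [14], applied to sources as in [7], [12], with Wyner's treatment of the Markov condition [11] and with random binning [15]. At capacity zero, it extracts a common function in the sense of Gács and Körner [16].

*Outline:* Section II gives the model and the theorem. Section III proves the converse, Section IV proves achievability, and Section V concludes.

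*Notation:* Logarithms have base 2. Bold lowercase letters denote sequences of length $n$, and $X^i=(X_1,\dots,X_i)$. We write $U - X - Y$ for a Markov chain and $\mathcal E^c$ for the complement of $\mathcal E$. Letters of probability zero are removed from the source and auxiliary alphabets.

## II. System Model and Definitions

### A. System Model

Let $P_{XY}$ be a distribution on a finite set $\mathcal X\times\mathcal Y$, and let $(X^n,Y^n)$ consist of $n$ independent samples from it. Terminal $A$ sees $X^n$ and Terminal $B$ sees $Y^n$. The channel from $A$ to $B$ is any sequence $\boldsymbol W=(W_n)_{n\ge1}$ of conditional distributions $W_n$ from $\mathcal T^n$ to $\mathcal Z^n$. The alphabets $\mathcal T$ and $\mathcal Z$ may be infinite, in which case decoding maps and decoding sets are understood to be measurable.

**Definition 1.** A protocol of block-length $n$ consists of a finite set $\mathcal K$ with $|\mathcal K|\ge3$ and three maps
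$$\Phi:\mathcal X^n\to\mathcal K,\qquad \Lambda:\mathcal X^n\to\mathcal T^n,\qquad \Psi:\mathcal Y^n\times\mathcal Z^n\to\mathcal K .$$
Given $(X^n,Y^n)$, the channel output $Z^n$ has distribution $W_n(\cdot\mid\Lambda(X^n))$. The terminals output $K=\Phi(X^n)$ and $L=\Psi(Y^n,Z^n)$.

### B. Achievable Rate and Capacity

**Definition 2.** A UCR rate $H$ is achievable if there is a constant $c\ge0$ with the following property. For all $\alpha,\beta,\delta>0$ and all sufficiently large $n$, some protocol of block-length $n$ satisfies
$$\mathbb P[K\ne L]\le\alpha, \tag{1}$$
$$|\mathcal K|\le 2^{cn}, \tag{2}$$
$$\left|\tfrac1n H(K)-\tfrac1n\log|\mathcal K|\right|\le\beta, \tag{3}$$
$$\tfrac1n H(K)>H-\delta. \tag{4}$$
The largest achievable UCR rate is denoted by $C_{UCR}(P_{XY},\boldsymbol W)$.

**Definition 3.** An $(n,M,\theta)$-code consists of inputs $\mathbf t_1,\dots,\mathbf t_M\in\mathcal T^n$ and disjoint sets $\mathcal D_1,\dots,\mathcal D_M\subseteq\mathcal Z^n$ with $W_n(\mathcal D_\ell^c\mid\mathbf t_\ell)\le\theta$ for every $\ell$. A transmission rate $R$ is achievable if, for all $\theta,\delta>0$ and all sufficiently large $n$, there is an $(n,M,\theta)$-code with $M\ge2^{n(R-\delta)}$. The transmission capacity $C(\boldsymbol W)\in[0,\infty]$ is the supremum of these rates.

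### C. Main Result

**Theorem 1** ([3, Theorem 2])**.** *For every finite source $P_{XY}$ and every channel $\boldsymbol W$,*
$$C_{UCR}(P_{XY},\boldsymbol W)=\max_{\substack{U:\ U-X-Y\\ I(U;X)-I(U;Y)\le C(\boldsymbol W)}} I(U;X). \tag{5}$$

Here $U$ ranges over random variables with finite alphabets of any size. From now on, we write $C=C(\boldsymbol W)$ and
$$\mathcal S=\{(I(U;X),I(U;Y)) : U-X-Y\}.$$

**Lemma 1.** *The set $\mathcal S$ is compact and convex, and it contains $(0,0)$.*

*Proof.* For a distribution $q$ on $\mathcal X$, let $q'$ be its image under $P_{Y|X}$, and put
$$\varphi(q)=\big(q,\ H(X)-H(q),\ H(Y)-H(q')\big).$$
Choosing $U$ amounts to writing $P_X$ as a mixture $\sum_uP_U(u)q_u$, where $q_u=P_{X|U=u}$. For such a mixture,
$$\sum_uP_U(u)\varphi(q_u)=\big(P_X,\ I(U;X),\ I(U;Y)\big).$$
Thus $\mathcal S$ is the section at $q=P_X$ of the convex hull of the range of $\varphi$. This range is compact because $\varphi$ is continuous, so its convex hull is compact too. A constant $U$ gives $(0,0)$. ∎

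In particular, the maximum in (5) exists. We denote it by $H^\star$.

## III. Converse Proof of Theorem 1

Let $H$ be an achievable UCR rate, with constant $c$. We show that $H\le H^\star$. If $C=\infty$, this follows from $H(K)\le nH(X)$, since $U=X$ is then allowed in (5). So assume $C<\infty$, and fix $\epsilon>0$.

**Claim 1.** *There is a protocol, of some block-length $n$, with*
$$\tfrac1nH(K)>H-\epsilon\qquad\text{and}\qquad \tfrac1nH(K|Y^n)\le C+(c+2)\epsilon .$$

*Proof of Claim 1.* The transmission rate $C+\epsilon$ is not achievable. Hence there is a $\theta\in(0,\frac12)$ such that, for infinitely many $n$,
$$\text{every $(n,M,\theta)$-code has } M\le2^{n(C+\epsilon)}. \tag{6}$$
Definition 2 provides protocols for all sufficiently large $n$. We can therefore pick an $n\ge1/\epsilon$ satisfying (6), together with a protocol satisfying (1), (2) and (4) for $\alpha=\epsilon\theta$ and $\delta=\epsilon$.

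Let $\mathcal D_{k,\mathbf y}=\{\mathbf z:\Psi(\mathbf y,\mathbf z)=k\}$, and define the list
$$\mathcal L(\mathbf y)=\{k\in\mathcal K:\ W_n(\mathcal D_{k,\mathbf y}^c\mid\mathbf t)\le\theta\ \text{ for some }\mathbf t\in\mathcal T^n\}.$$
For fixed $\mathbf y$, the sets $\mathcal D_{k,\mathbf y}$ are disjoint. Choosing one such $\mathbf t$ for each $k\in\mathcal L(\mathbf y)$ therefore gives an $(n,|\mathcal L(\mathbf y)|,\theta)$-code. By (6),
$$|\mathcal L(\mathbf y)|\le2^{n(C+\epsilon)}\qquad\text{for every }\mathbf y. \tag{7}$$

Whenever $K\notin\mathcal L(Y^n)$, the definition of the list gives
$$\mathbb P[K\ne L\mid X^n,Y^n]=W_n\big(\mathcal D_{K,Y^n}^c\mid\Lambda(X^n)\big)>\theta .$$
By Markov's inequality, $\mathbb P[K\notin\mathcal L(Y^n)]\le\alpha/\theta=\epsilon$. Let $E$ be the indicator of this event. Using (7) when $E=0$ and (2) when $E=1$, we obtain
$$H(K|Y^n)\le H(E)+H(K|Y^n,E)\le1+n(C+\epsilon)+\epsilon cn .$$
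Since $1\le n\epsilon$, the claim follows. ∎

Take the protocol of Claim 1. Let $J$ be uniform on $\{1,\dots,n\}$ and independent of the source, and set $U=(K,X^{J-1},J)$. The pair $(X_J,Y_J)$ has distribution $P_{XY}$ and is independent of $J$. Moreover, $U-X_J-Y_J$ holds because $U$ is a function of $(X^n,J)$. As the source is memoryless, the chain rule gives
$$H(K)=I(K;X^n)=\sum_{i=1}^nI(K,X^{i-1};X_i)=nI(U;X_J)$$
and
$$I(K;Y^n)=\sum_{i=1}^nI(K,Y^{i-1};Y_i)\overset{(a)}{\le}\sum_{i=1}^nI(K,X^{i-1};Y_i)=nI(U;Y_J).$$
Step $(a)$ is data processing: given $X^{i-1}$, the sequence $Y^{i-1}$ is independent of $(K,Y_i)$.

Since $H(K)-I(K;Y^n)=H(K|Y^n)$, Claim 1 shows that the point $(a,b)=(I(U;X_J),I(U;Y_J))$ of $\mathcal S$ satisfies
$$a>H-\epsilon,\qquad a-b\le C+(c+2)\epsilon .$$
Now let $\epsilon\to0$. By compactness, $\mathcal S$ contains a point with $a\ge H$ and $a-b\le C$. Hence $H\le H^\star$. ∎

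## IV. Direct Proof of Theorem 1

We show that $H^\star$ is achievable with $c=\log|\mathcal X|+1$. Fix $\alpha,\beta,\delta>0$. Choose $U$ with $U-X-Y$ such that $a=I(U;X)$ and $b=I(U;Y)$ satisfy $a>H^\star-\delta$ and
$$a=b\quad\text{if }C=0,\qquad\qquad a-b<C\quad\text{if }C>0.$$
If $C=0$, a maximizer in (5) will do, because $a\ge b$ by data processing. If $C>0$, multiply a maximizing point of $\mathcal S$ by a factor slightly below 1. The result lies in $\mathcal S$ by Lemma 1.

Let $\eta\in(0,\frac13)$ be a small constant. The conditions imposed on it below do not involve $n$. Throughout, $n$ is sufficiently large, and in particular $2^{-n\eta}\le\eta$.

### A. Construction of $K$

For the analysis only, extend the source to $n$ independent samples $(U^n,X^n,Y^n)$ of $(U,X,Y)$. Put
$$i(\mathbf u;\mathbf x)=\log\frac{P_{U^n|X^n}(\mathbf u|\mathbf x)}{P_{U^n}(\mathbf u)}=\log\frac{P_{X^n|U^n}(\mathbf x|\mathbf u)}{P_{X^n}(\mathbf x)},$$
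and define $i(\mathbf u;\mathbf y)$ likewise with $Y$ in place of $X$. For each $\mathbf u$, let
$$\begin{aligned}
\mathcal A_{\mathbf u}&=\{\mathbf x:\ |i(\mathbf u;\mathbf x)-na|\le n\eta\},\\
\mathcal B_{\mathbf u}&=\{\mathbf y:\ |i(\mathbf u;\mathbf y)-nb|\le n\eta\},\\
\mathcal G_{\mathbf u}&=\{\mathbf x\in\mathcal A_{\mathbf u}:\ \mathbb P[Y^n\notin\mathcal B_{\mathbf u}\mid X^n=\mathbf x]\le\eta\}.
\end{aligned}$$
Summing $P_{X^n}(\mathbf x)=2^{-i(\mathbf u;\mathbf x)}P_{X^n|U^n}(\mathbf x|\mathbf u)$ over $\mathcal A_{\mathbf u}$, and arguing likewise for $\mathcal B_{\mathbf u}$, gives
$$P_{X^n}(\mathcal A_{\mathbf u})\le2^{-n(a-\eta)},\qquad P_{Y^n}(\mathcal B_{\mathbf u})\le2^{-n(b-\eta)}. \tag{8}$$
We also have
$$\mathbb P[X^n\notin\mathcal G_{U^n}]\le\mathbb P[X^n\notin\mathcal A_{U^n}]+\frac1\eta\,\mathbb P[Y^n\notin\mathcal B_{U^n}]\le\eta. \tag{9}$$
The first step uses $U^n-X^n-Y^n$ and Markov's inequality. The second is the weak law of large numbers.

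Now choose $\mathbf u_1,\mathbf u_2,\dots$ for as long as possible, subject to the rule that each newly covered set
$$\mathcal F_k=\mathcal G_{\mathbf u_k}\setminus\bigcup_{j<k}\mathcal G_{\mathbf u_j}$$
has $P_{X^n}(\mathcal F_k)\ge2^{-n(a+2\eta)}$. These sets are disjoint, so the process stops after $N\le2^{n(a+2\eta)}$ steps. Let $\mathcal F_0$ be the uncovered part of $\mathcal X^n$. Terminal $A$ outputs the index $K$ for which $X^n\in\mathcal F_K$. As alphabet we take $\mathcal K=\{0,1,\dots,\lfloor2^{n(a+2\eta)}\rfloor\}$, so that $3\le|\mathcal K|\le2^{n(a+3\eta)}$.

Because the process has stopped, every $\mathbf u$ satisfies
$$P_{X^n|U^n}(\mathcal F_0\cap\mathcal G_{\mathbf u}\mid\mathbf u)\le2^{n(a+\eta)}P_{X^n}(\mathcal F_0\cap\mathcal G_{\mathbf u})<2^{-n\eta}\le\eta .$$
Averaging over $\mathbf u$ and adding (9) yields $\mathbb P[K=0]\le2\eta$. By (8), every other value of $K$ has probability at most $2^{-n(a-\eta)}$. Therefore
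$$(1-2\eta)(a-\eta)\le\tfrac1nH(K)\le\tfrac1n\log|\mathcal K|\le a+3\eta .$$
This gives (2), since $a+3\eta\le c$. Both ends tend to $a$ as $\eta\to0$, so (3) and (4) hold when $\eta$ is small enough.

### B. Recovery of $K$ by Terminal $B$

It remains to obtain (1). Terminal $B$ forms the list
$$\mathcal L(Y^n)=\{k\in\{1,\dots,N\}:\ Y^n\in\mathcal B_{\mathbf u_k}\}.$$

*1) If $C(\boldsymbol W)=0$:* Here $I(U;X|Y)=a-b=0$, so both $U-X-Y$ and $U-Y-X$ hold. Whenever $P_{XY}(x,y)>0$, it follows that
$$P_{U|X}(\cdot|x)=P_{U|XY}(\cdot|x,y)=P_{U|Y}(\cdot|y).$$
Thus, with probability one, $i(\mathbf u;X^n)=i(\mathbf u;Y^n)$ for all $\mathbf u$, and so $X^n\in\mathcal A_{\mathbf u}$ if and only if $Y^n\in\mathcal B_{\mathbf u}$. In particular, $\mathcal G_{\mathbf u}=\mathcal A_{\mathbf u}$. Hence $K$ is the smallest element of $\mathcal L(Y^n)$, or $0$ if the list is empty. Terminal $A$ sends a fixed input, and Terminal $B$ computes $K$ from $Y^n$ without error.

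*2) If $C(\boldsymbol W)>0$:* Take $\eta$ so small that also $5\eta\le\alpha$ and $a-b+5\eta<C$. Since $\mathcal F_k\subseteq\mathcal G_{\mathbf u_k}$ for $k\ge1$,
$$\mathbb P[K\notin\mathcal L(Y^n)]\le\mathbb P[K=0]+\eta\le3\eta .$$
By (8),
$$\mathbb E|\mathcal L(Y^n)|\le N2^{-n(b-\eta)}\le2^{n(a-b+3\eta)}.$$

By Definition 3, there is an $(n,M,\eta)$-code $(\mathbf t_\ell,\mathcal D_\ell)_{\ell=1}^M$ with $M\ge2^{n(a-b+4\eta)}$. Give each $k\in\mathcal K$ a uniformly random label $f(k)\in\{1,\dots,M\}$, independently of the other labels and of the source. Say that a *collision* occurs if some $k\in\mathcal L(Y^n)$ with $k\ne K$ has $f(k)=f(K)$. By the union bound, a collision has probability at most
$$\frac{\mathbb E|\mathcal L(Y^n)|}{M}\le2^{-n\eta}\le\eta .$$
Fix a labelling $f$ for which the collision probability is at most $\eta$.

Terminal $A$ sends $\mathbf t_{f(K)}$. Terminal $B$ finds the $\ell$ with $Z^n\in\mathcal D_\ell$ and outputs the smallest $k\in\mathcal L(Y^n)$ with $f(k)=\ell$. If there is no such $\ell$ or $k$, it outputs $0$. The terminals agree unless $K$ is missing from the list, a collision occurs, or the transmission code fails. Hence
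$$\mathbb P[K\ne L]\le3\eta+\eta+\eta\le\alpha .$$

In both cases (1)–(4) hold, so $H^\star$ is achievable. Theorem 1 is proved. ∎

## V. Conclusion

For finite memoryless sources, the UCR capacity formula of [3] follows from the operational definition of transmission capacity, with no formula for that capacity. The converse above never uses condition (3). Hence (5) remains the capacity when uniformity is dropped from Definition 2, so the equality of the CR and UCR capacities found in [1] holds for every single-user channel. A natural next question is whether the list argument also shortens the proof of the fixed-error bounds in [4].

## References

[1] R. Ahlswede and I. Csiszár, "Common randomness in information theory and cryptography. II. CR capacity," *IEEE Trans. Inf. Theory*, vol. 44, no. 1, pp. 225–240, 1998.

[2] R. Ahlswede and G. Dueck, "Identification via channels," *IEEE Trans. Inf. Theory*, vol. 35, no. 1, pp. 15–29, 1989.

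[3] R. Ezzine, M. Wiese, C. Deppe and H. Boche, "A general formula for uniform common randomness capacity," in *Proc. IEEE Inf. Theory Workshop*, 2022; arXiv:2205.04594.

[4] R. Ezzine, M. Wiese, C. Deppe and H. Boche, "A lower and upper bound on the epsilon-uniform common randomness capacity," in *Proc. IEEE Int. Symp. Inf. Theory*, 2023; arXiv:2305.05524.

[5] R. Ezzine, M. Wiese, C. Deppe and H. Boche, "Uniform common randomness generation over arbitrary point-to-point channels," *IEEE Trans. Inf. Theory*, vol. 71, no. 7, pp. 5312–5329, 2025.

[6] S. Verdú and T. S. Han, "A general formula for channel capacity," *IEEE Trans. Inf. Theory*, vol. 40, no. 4, pp. 1147–1157, 1994.

[7] I. Csiszár and J. Körner, *Information Theory: Coding Theorems for Discrete Memoryless Systems*, 2nd ed. Cambridge University Press, 2011.

[8] M. Agarwal, A. Sahai and S. Mitter, "Equivalence perspectives in communication, source-channel connections and universal source-channel separation," arXiv:0911.3872, 2009.

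[9] B. Ghazi and T. S. Jayram, "Resource-efficient common randomness and secret-key schemes," arXiv:1707.08086, 2017.

[10] R. Ahlswede, P. Gács and J. Körner, "Bounds on conditional probabilities with applications in multi-user communication," *Z. Wahrscheinlichkeitstheorie verw. Gebiete*, vol. 34, pp. 157–177, 1976.

[11] A. D. Wyner, "On source coding with side information at the decoder," *IEEE Trans. Inf. Theory*, vol. 21, no. 3, pp. 294–300, 1975.

[12] R. Ahlswede and J. Körner, "Source coding with side information and a converse for degraded broadcast channels," *IEEE Trans. Inf. Theory*, vol. 21, no. 6, pp. 629–637, 1975.

[13] H. S. Witsenhausen and A. D. Wyner, "A conditional entropy bound for a pair of discrete random variables," *IEEE Trans. Inf. Theory*, vol. 21, no. 5, pp. 493–501, 1975.

[14] A. Feinstein, "A new basic theorem of information theory," *Trans. IRE Prof. Group Inf. Theory*, vol. 4, no. 4, pp. 2–22, 1954.

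[15] T. M. Cover, "A proof of the data compression theorem of Slepian and Wolf for ergodic sources," *IEEE Trans. Inf. Theory*, vol. 21, no. 2, pp. 226–228, 1975.

[16] P. Gács and J. Körner, "Common information is far less than mutual information," *Probl. Control Inf. Theory*, vol. 2, no. 2, pp. 149–162, 1973.
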